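\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\real}{\mathbb{R}}
\newcommand{\natu}{\mathbb{N}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\bsc}{\boldsymbol{c}}
\newcommand{\bse}{\boldsymbol{e}}
\newcommand{\bsk}{\boldsymbol{k}}
\newcommand{\bsl}{\boldsymbol{\ell}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\bszero}{\boldsymbol{0}}
\newcommand{\bsone}{\boldsymbol{1}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\rd}{\,\mathrm{d}}
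\newcommand{\wal}{\mathrm{wal}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\enon}{e^{\mathrm{non}}}
\newcommand{\ead}{e^{\mathrm{ad}}}
\newcommand{\oW}{\overline{W}}

\begin{document}
\title{Integration with unknown weights: nonadaptive optimality of median nets and the gain from adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The median of randomized digital nets converges at a dimension-independent rate without being told which variables are important. We ask whether any method with the same handicap does better. We consider integrands of mixed smoothness $\sigma$ whose ANOVA components are bounded by unknown product weights with $\sum_j\gamma_j^{1/\rho}\le A$, where $1/2<\rho<\sigma+1/2$. For failure probability $2^{-r}$ with $r\ge2$ and for $N\ge2r$ function values, the smallest error that a nonadaptive randomized algorithm can guarantee in all dimensions has exact order $(r/N)^{\rho}$. The median of completely random nets attains it. Adaptive algorithms can be much faster. If $\sigma\ge2\rho(4\rho-1)$, their optimal convergence exponent is $2\rho-1/2$.
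\end{abstract}

\section{Introduction}

Quasi-Monte Carlo (QMC) integration over $[0,1]^s$ can converge faster than Monte Carlo, with bounds that do not involve $s$, when the variables differ enough in importance. Importance is measured by weights $\gamma_j$ \cite{sw}, and many QMC constructions take these weights as input. Median QMC methods do not. They draw several point sets at random and report the median of the resulting estimates \cite{gl,gsm,gk,po,pan-auto}.

Our starting point is the tractability analysis of Pan \cite{pan}. Suppose that the ANOVA component of $f$ indexed by $u$ has a variation of order $\sigma$ bounded by $\prod_{j\in u}\gamma_j$, and that
\begin{equation}\label{eqn:summable}
\sum_{j}\gamma_j^{1/\rho}\le A
\end{equation}
with $\rho=\sigma+1/2$. Pan shows that the median of $2r-1$ completely random digital nets with $n$ points each then has error $O(n^{-\rho+\eta})$ with probability $1-2^{-r}$, for every $\eta>0$ and uniformly in $s$. Dimension-independent bounds have since been obtained for Hankel random designs \cite{glt} and for coarsely scrambled Sobol' sequences \cite{yzp}.

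These rates are called nearly optimal because of lower bounds in a fixed dimension \cite{bakh}. Such bounds say nothing when $\rho<\sigma+1/2$, where the weights limit the rate. This is the situation in the experiments of \cite{pan}, whose integrands are analytic. They also leave open whether the budget must be split into $2r-1$ parts. For classical smoothness classes, splitting is known to be a suboptimal way to gain confidence \cite{kr}.

Pan points out that the median behaves as if it had been given the best weights for each integrand \cite[Remark 1]{pan}. This suggests treating the weights as part of the unknown. We take the union of the unit balls over all product weights that satisfy \eqref{eqn:summable}, and we ask: \emph{among the algorithms that are not told the weights, is the median the best one?}

Let $\enon(N,r)$ be the smallest error that a nonadaptive randomized algorithm with $N$ function values can guarantee on this class, in every dimension and with probability $1-2^{-r}$. Let $\ead(N,r)$ be the same quantity when nodes may depend on earlier function values. Section~\ref{sec:class} gives formal definitions. Our answer is the following.

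\begin{theorem}\label{thm:main}
Let $1/2<\rho<\sigma+1/2$ and $A>0$. The following bounds hold for all $r\ge2$ and $N\ge2r$, with positive constants independent of $N$ and $r$.
\begin{enumerate}[(i)]
\item We have
$$c\,(r/N)^{\rho}\le\enon(N,r)\le C\,(r/N)^{\rho},$$
and the median of completely random digital nets attains the upper bound.
\item If $\sigma\ge2\rho(4\rho-1)$, then for every $\eta>0$,
$$c\,N^{-(2\rho-1/2)}(\ln N)^{-1/2}\le\ead(N,r)\le C_\eta\,(r/N)^{2\rho-1/2-\eta}.$$
\end{enumerate}
\end{theorem}

The lower bound in (i) allows arbitrary random nodes and arbitrary nonlinear processing of the data. It covers every choice of generating matrices and scrambling, as well as lattice rules, sparse grids, kernel quadrature and fitted control variates. None of these improves on the median by more than a constant factor on this class, in either $N$ or $r$.

Part (ii) shows that the restriction to nonadaptive methods is essential. For smooth integrands, adaptivity doubles the excess of the exponent over the Monte Carlo value $1/2$. Some gain occurs as soon as $\sigma>\rho(2\rho+1)$; see Theorem~\ref{thm:adaptive}. The number of function values does not depend on $s$, not even through the factor $\log s$ that is paid when important variables are identified \cite{dpw}. For comparison, Heinrich \cite{heinrich} found a gap of order $N^{1/4}$, up to logarithms, between adaptive and nonadaptive randomized mean computation on a convex class. Our class is not convex, and the gap is nearly $N^{\rho-1/2}$.

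The upper bound in (i) is a routine sharpening of the argument in \cite{pan}. The lower bound in (ii) is a rank argument of the kind used for quadrature in \cite{vybiral} and is related to trace estimation \cite{wwz}. The main contributions are the other two bounds, which to our knowledge are new. For the lower bound in (i), we turn any nonadaptive integration method into a linear sketch that estimates single entries of a vector. This is the task of CountSketch \cite{ccf}. Related lower bounds were proved by communication complexity in \cite{dipw,jst}, using geometrically scaled blocks. We borrow those blocks and give a direct entropy proof in the spirit of \cite{kv}. For the upper bound in (ii), we hash the variables into a random binary tree and expand the integral over its subtrees. The large terms are found by a search that resembles dimension-adaptive quadrature \cite{gg}.

Section~\ref{sec:back} recalls digital nets and the variation norms of \cite{pan}. Section~\ref{sec:class} defines the class of integrands. Sections~\ref{sec:non} and~\ref{sec:ad} prove parts (i) and (ii) of Theorem~\ref{thm:main}, and Section~\ref{sec:disc} discusses what remains open. Three technical lemmas are proved in the appendices.

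\section{Background and notation}\label{sec:back}

We write $\natu=\{1,2,\dots\}$, $\natu_0=\natu\cup\{0\}$, $\natu_*^s=\natu_0^s\setminus\{\bszero\}$ and $1{:}s=\{1,\dots,s\}$. For $\bsk\in\natu_0^s$, let $\supp(\bsk)=\{j\mid k_j\ne0\}$. Numbers in $[0,1]$ are represented by infinite sequences of binary digits. The symbol $\oplus$ denotes digitwise addition modulo $2$, both for such sequences and for integers. The integral of $f$ over the unit cube is $\mu=\mu(f)$.

\subsection{Digital nets and the median estimator}

Let $\vec k$ and $\vec x$ be the digit vectors of $k\in\natu_0$ and $x\in[0,1]$. The Walsh functions $\wal_{\bsk}(\bsx)=(-1)^{\sum_j\vec k_j^{\mathsf T}\vec x_j}$ form an orthonormal basis of $L^2([0,1]^s)$, and $\hat f(\bsk)$ denotes the corresponding coefficient of $f$.

A \textbf{completely random net} with $n=2^m$ points is given by $\vec x_{ij}=C_j\vec i+\vec D_j \bmod 2$ for $0\le i<n$ and $j\in1{:}s$. Here all entries of $C_j\in\{0,1\}^{\infty\times m}$ and of the shifts $\vec D_j\in\{0,1\}^\infty$ are independent fair bits. The average of the integrand over these points is $\hat\mu$. The next lemma is the core of \cite[Lemma 2]{pan}.

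\begin{lemma}\label{lem:net}
For every $K\subseteq\natu_*^s$ there is an event $\cb$, determined by $K$ and the matrices $C_j$, such that $\Pr(\cb)\le|K|/n$ and, for every $f\in L^2([0,1]^s)$,
$$\e\big[|\hat\mu-\mu|^2\,\bsone\{\cb^c\}\big]\le\frac1n\sum_{\bsk\in\natu_*^s\setminus K}\hat f(\bsk)^2.$$
\end{lemma}
\begin{proof}
Let $Z(\bsk)$ be the indicator of $\sum_j\vec k_j^{\mathsf T}C_j=\bszero\bmod2$. It has mean $1/n$ for $\bsk\ne\bszero$. Given the matrices, Parseval's identity in the shift shows that the mean squared error is $\sum_{\bsk\ne\bszero}Z(\bsk)\hat f(\bsk)^2$. Let $\cb$ be the event that $Z(\bsk)=1$ for some $\bsk\in K$.
\end{proof}

If an estimator misses a given tolerance with probability at most $1/8$, then the median of $2r-1$ independent copies misses it with probability at most
\begin{equation}\label{eqn:median}
\binom{2r-1}{r}8^{-r}\le2^{-r}.
\end{equation}
We write $\hat\mu^{(r)}$ for the median of $2r-1$ independent copies of $\hat\mu$.

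\subsection{Variation norms and Walsh coefficients}

Fix $\alpha\in\natu_0$ and $\lambda\in(0,1]$, and put $\sigma=\alpha+\lambda$. All integrands have continuous mixed derivatives of order up to $\alpha$ in each variable. The ANOVA component $f_u$ of $f$ is the part of its Walsh series with $\supp(\bsk)=u$.

For a function $g$ on a unit cube, let
$$V_\lambda(g)=\sup_{\mathcal P}\Big(\sum_{J\in\mathcal P}\mathrm{Vol}(J)^{1-2\lambda}\,\Delta(g,J)^2\Big)^{1/2}.$$
Here $\mathcal P$ runs over partitions into boxes, and $\Delta(g,J)$ is the alternating sum of $g$ over the vertices of $J$. In dimension zero, $V_\lambda(g)=|g|$. Following \cite[Section 3]{pan}, for nonempty $u$ we set
$$\Vert f\Vert_u=\sup V_\lambda\Big(\int f_u^{(\alpha_j,\,j\in u)}(\bsx_u)\prod_{j\in u\setminus v}\varphi_j(x_j)\rd\bsx_{u\setminus v}\Big).$$
The supremum is over $v\subseteq u$, over derivative orders with $\alpha_j=\alpha$ on $v$ and $1\le\alpha_j\le\alpha$ on $u\setminus v$, and over continuous $\varphi_j:[0,1]\to[0,1]$. This seminorm depends only on $f_u$ and is finite for smooth functions. In particular,
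$$c_0=\Vert\cos2\pi(x_1-x_2)\Vert_{\{1,2\}}\in(0,\infty).$$

Write $k\in\natu_0$ as $\sum_i2^{a_i-1}$ with $a_1>a_2>\dots\ge1$, and put $a_i=0$ once the nonzero bits are exhausted. Let
$$\nu(k)=a_1+\dots+a_\alpha+\lambda a_{\alpha+1},\qquad\nu(\bsk)=\sum_j\nu(k_j).$$
We use two results from \cite{pan}, namely its Lemma 5 and the one-dimensional case of its Lemma 6. For each $\theta\in(0,1)$ there is a constant $C=C(\alpha,\lambda,\theta)$ such that, for all $L\ge0$ and all nonempty $u$,
\begin{align}
\sum_{\supp(\bsk)=u,\ \nu(\bsk)>L}\hat f(\bsk)^2&\le C^{|u|}\,4^{-\theta L}\,\Vert f\Vert_u^2,\label{eqn:tail}\\
|\{k\in\natu\mid\nu(k)\le L\}|&\le C\,(1+L)\,2^{L/\sigma}.\label{eqn:count}
\end{align}

\section{Integrands with unknown weights}\label{sec:class}

Fix $\rho>1/2$ and $A>0$, and put $q=1/\rho<2$. Let $\cf_s=\cf_s(\rho,A)$ be the class of all $f$ on $[0,1]^s$ for which there \emph{exist} $\gamma_1,\dots,\gamma_s\ge0$ with
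\begin{equation}\label{eqn:class}
\sum_{j=1}^s\gamma_j^{q}\le A\qquad\text{and}\qquad\Vert f\Vert_u\le\prod_{j\in u}\gamma_j\quad\text{for all nonempty }u\subseteq1{:}s.
\end{equation}
The weights need not be ordered. Since $q<2$, they satisfy $\sum_j\gamma_j^2\le A^{2\rho}$.

A randomized algorithm draws a random seed, evaluates $f$ at no more than $N$ nodes and returns a measurable function of the seed and the values. Each node is a measurable function of the seed and the earlier values. The algorithm is \textbf{nonadaptive} if the nodes depend on the seed alone. An algorithm may use $s,\sigma,\rho,A,N$ and $r$, but it does not know the weights of $f$. Only function values count toward its cost. We define
$$\ead(N,r)=\sup_{s\in\natu}\ \inf_{Q}\ \inf\Big\{\varepsilon>0\ \Big|\ \sup_{f\in\cf_s}\Pr\big(|Q(f)-\mu(f)|>\varepsilon\big)\le2^{-r}\Big\},$$
where $Q$ runs over all algorithms with $N$ nodes. Restricting $Q$ to nonadaptive algorithms defines $\enon(N,r)$. Constants below never depend on $s$, $f$, $N$ or $r$.

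It is convenient to restate \eqref{eqn:tail} and \eqref{eqn:count} in terms of one multiplicative function of the Walsh index.

\begin{lemma}\label{lem:R}
Let $0<\tau<\sigma$ and $0<\eta_0\le1/16$. There are a constant $c_1$ and a function $R:\natu_0\to[1,\infty)$ with
$$R(0)=1,\qquad R(k\oplus k')\le R(k)R(k'),\qquad\sum_{k\ge1}R(k)^{-1}\le\eta_0,$$
such that, with $R(\bsk)=\prod_jR(k_j)$, every $f$ satisfying \eqref{eqn:class} obeys
\begin{equation}\label{eqn:energy}
\sum_{\supp(\bsk)=u}\hat f(\bsk)^2R(\bsk)^{2\tau}\le\prod_{j\in u}(c_1\gamma_j)^2\quad\text{for all nonempty }u.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:R}.
\end{proof}

The adaptive algorithm must decide from a small sample whether a function is large. For this we need a dimension-free fourth moment bound, which is a variant of Bonami's inequality \cite{bonami}.

\begin{lemma}\label{lem:four}
For $R$ as in Lemma~\ref{lem:R}, every $s$ and every $g\in L^2([0,1]^s)$,
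$$\Vert g\Vert_{L^4}^2\le\sum_{\bsk\in\natu_0^s}\hat g(\bsk)^2R(\bsk)^{1/2}.$$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:four}.
\end{proof}

\section{Optimality among nonadaptive algorithms}\label{sec:non}

We first note that the loss $\eta$ in the exponent disappears when $\rho<\sigma+1/2$.

\begin{theorem}\label{thm:median}
Let $1/2<\rho<\sigma+1/2$. There is a constant $\Lambda$ such that, for all $f\in\cf_s$, $m\in\natu_0$ and $r\in\natu$, completely random nets with $n=2^m$ points satisfy
$$\Pr\big(|\hat\mu^{(r)}-\mu|>(16\Lambda/n)^\rho\big)\le2^{-r}.$$
Consequently $\enon(N,r)\le(64\Lambda r/N)^\rho$ for $N\ge2r$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:R} with $\tau=\rho-1/2$, so that $2\tau q/(2-q)=1$. By H\"older's inequality and \eqref{eqn:energy},
$$\sum_{\supp(\bsk)=u}|\hat f(\bsk)|^q\le\prod_{j\in u}(c_1\gamma_j)^q\Big(\sum_{\supp(\bsk)=u}R(\bsk)^{-1}\Big)^{1-q/2}\le\prod_{j\in u}(c_1\gamma_j)^q.$$
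Summing over $u$ gives $\sum_{\bsk\ne\bszero}|\hat f(\bsk)|^q\le\Lambda:=\exp(c_1^qA)$. The set $K=\{\bsk\ne\bszero\mid|\hat f(\bsk)|^q>16\Lambda/n\}$ therefore has at most $n/16$ elements, and
$$\frac1n\sum_{\bsk\in\natu_*^s\setminus K}\hat f(\bsk)^2\le\frac\Lambda n\Big(\frac{16\Lambda}n\Big)^{2\rho-1}=\frac1{16}\Big(\frac{16\Lambda}n\Big)^{2\rho}.$$
By Lemma~\ref{lem:net} and Chebyshev's inequality, one net misses the tolerance with probability at most $1/8$. Now use \eqref{eqn:median}. For the last claim, the largest $n=2^m$ with $(2r-1)n\le N$ is at least $N/(4r)$.
\end{proof}

The lower bound uses a random vector about which linear measurements reveal little. Let $K\in\natu$ and $0<a\le1/4$. Let all indices $J_i$ and $J_{t,i}$ be independent and uniform on $1{:}s$. With $\bse_j$ the $j$-th unit vector of $\real^s$, put
\begin{equation}\label{eqn:c}
\bsc=\sum_{i=1}^K\bse_{J_i}+\sum_{t=0}^\infty a^t\sum_{i=1}^{2^tK}\bse_{J_{t,i}}.
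\end{equation}
The second sum is a self-similar noise. It keeps an exact real measurement from carrying more than a bounded amount of information about the first sum. We write $I(\cdot\,;\cdot)$ for mutual information in nats.

\begin{lemma}\label{lem:info}
For every matrix $V\in\real^{D\times s}$, we have $I(J_1;V\bsc)\le D\ln(1/a)/K$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:info}.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\sigma>0$, $\rho>1/2$ and $A>0$ there is $c>0$ such that $\enon(N,r)\ge c\,(r/N)^\rho$ for all $r\ge2$ and $N\ge2r$.
\end{theorem}
\begin{proof}
Put
$$a=4^{-\max(\rho,1)},\qquad K=\Big\lceil\frac{16N\ln(1/a)}r\Big\rceil,\qquad\varepsilon=\frac1{c_0}\Big(\frac{A^2}{32K}\Big)^\rho,$$
and let $s\ge2^{r+11}K^4$. Suppose that a nonadaptive algorithm with $N$ nodes has error at most $\varepsilon/4$ with probability at least $1-2^{-r}$ on each $f\in\cf_s$. Since $K=O(N/r)$, it suffices to derive a contradiction.

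\emph{The integrands.} For $j\in1{:}s$ and $\bsc\in[0,\infty)^s$ with entries $\bsc(l)$, let
$$f_{j,\bsc}(\bsx)=\varepsilon\sum_{l=1}^s\bsc(l)\cos2\pi(x_l-x_j).$$
The term $l=j$ is constant, and every other term is the ANOVA component indexed by $\{j,l\}$. Hence $\mu(f_{j,\bsc})=\varepsilon\,\bsc(j)$. If $\Vert\bsc\Vert_q^q\le8K$, then $f_{j,\bsc}\in\cf_s$, as the weights $\gamma_j=(A/2)^\rho$ and $\gamma_l=(A/(16K))^\rho\bsc(l)$ for $l\ne j$ show.

Draw $\bsc$ from \eqref{eqn:c}, independently of the seed. Let $t_0=\lceil\log_2(2K)\rceil$ and write $\bsc=\bsc'+\bsc''$, where $\bsc''$ collects the terms with $t\ge t_0$. For $q_0=\min(q,1)$ we have $a^{q_0}=1/4$, so
$$\Vert\bsc''\Vert_q^{q_0}\le\Vert\bsc''\Vert_{q_0}^{q_0}\le K\sum_{t\ge t_0}2^{-t}\le1.$$
The vector $\bsc'$ involves $2^{t_0}K\le4K^2$ indices. They are distinct except with probability $8K^4/s$. In that case $\Vert\bsc'\Vert_q^q\le3K$, and so $\Vert\bsc\Vert_q^q\le2(3K+1)\le8K$.

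Let $E$ be the event that the output exceeds $\varepsilon/2$. Let $P_1$ be its probability on the input $f_{J_1,\bsc}$. Let $P_0$ be its probability on $f_{J,\bsc}$, where $J$ is a further independent uniform index. We always have $\bsc(J_1)\ge1$. Since $\Vert\bsc\Vert_1\le3K$, we have $\bsc(J)\le1/4$ except with probability $12K/s$. The assumed accuracy therefore gives
\begin{equation}\label{eqn:P01}
P_1\ge1-2^{-r}-8K^4/s,\qquad P_0\le2^{-r}+20K^4/s.
\end{equation}

\emph{The data.} Fix the seed, and with it the nodes $\bsx_1,\dots,\bsx_N$. Let $V\in\real^{2N\times s}$ have the rows $(\cos2\pi x_{il})_{l\in1{:}s}$ and $(\sin2\pi x_{il})_{l\in1{:}s}$ for $i\in1{:}N$. By the addition formula for the cosine, the values of $f_{j,\bsc}$ at the nodes are determined by $(j,V\bsc)$. The same is then true of $E$.

The law of $(J,V\bsc)$ is the product of the marginals of $(J_1,V\bsc)$. We apply the Donsker--Varadhan inequality \cite[Lemma 1.4.3]{de} to the function $\xi\bsone\{E\}$ with $\xi>0$, use $\ln(1+x)\le x$ and Lemma~\ref{lem:info}, and then average over the seed. This yields
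$$\xi P_1-(e^\xi-1)P_0\le\frac{2N\ln(1/a)}K\le\frac r8.$$
Take $\xi=(r-1)\ln2$. By \eqref{eqn:P01} and the choice of $s$, the left side is at least
$$(r-1)(1-2^{-r})\ln2-\tfrac12+2^{-r}-0.01.$$
For $r=2$ this exceeds $0.259$, and for $r\ge3$ it exceeds $0.6(r-1)-0.51$. In both cases it is larger than $r/8$, a contradiction.
\end{proof}

Theorems~\ref{thm:median} and~\ref{thm:lower} prove Theorem~\ref{thm:main}(i).

\begin{remark}
The hard integrands are trigonometric polynomials with interactions of order two only. Their dimension grows with $N$ and $r$, so the theorem makes no claim for fixed $s$. It also applies at $\rho=\sigma+1/2$, the case treated in \cite[Remark 3]{pan}. There it shows that the median is optimal among nonadaptive methods up to a factor $C_\eta(N/r)^\eta$.
\end{remark}

\begin{remark}
For $1\le\rho<\sigma$, the whole factor $r^\rho$ is the price of not knowing the weights. Indeed, Lemma~\ref{lem:R} with $\tau=\rho$ gives $|\hat f(\bsk)|\le b_{\bsk}:=R(\bsk)^{-\rho}\prod_{j\in\supp(\bsk)}c_1\gamma_j$, and $\sum_{\bsk\ne\bszero}b_{\bsk}^q\le\exp(c_1^qA)$. If the weights are known, the usual averaging argument provides fixed matrices with $\sum_{\bsk\ne\bszero}Z(\bsk)b_{\bsk}^q\le\exp(c_1^qA)/n$. As $q\le1$, the error of this net is $O(n^{-\rho})$ with probability one.
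\end{remark}

\section{Faster convergence under adaptive sampling}\label{sec:ad}

\begin{theorem}\label{thm:adaptive}
Let $\rho>1/2$, and let $b$ satisfy $\rho\le b<2\rho-1/2$ and $b(2b+1)<\sigma$. Then there is a constant $C$ such that $\ead(N,r)\le C\,(r/N)^b$ for all $r\in\natu$ and $N\ge2r$.
\end{theorem}

Throughout the proof we use the parameters
$$\beta=\frac1{2b+1},\qquad\tau=b(2b+1),\qquad\kappa=2\rho\beta-\frac12.$$
The assumptions give $1<\tau<\sigma$ and $0<\kappa<1/2$. We fix a small $\eta\in(0,1)$ and take $R$ from Lemma~\ref{lem:R} with this $\tau$ and with $\eta_0=\min(1/16,\,2^{\eta\kappa/2}-1)$. We divide $f$ by the known constant $\exp(c_1^2A^{2\rho}/2)$. Then \eqref{eqn:energy} still holds, and
\begin{equation}\label{eqn:normal}
\sum_{\bsk\ne\bszero}\hat f(\bsk)^2R(\bsk)^{2\tau}\le1.
\end{equation}

\subsection{An expansion of the integral over trees}

Give each variable $j$ a label, which is an infinite string of independent fair bits. The labels are distinct almost surely. For a binary word $w$ of length $|w|\ge0$, the \textbf{cell} $S_w\subseteq1{:}s$ consists of the variables whose labels begin with $w$. The children of $w$ are $w0$ and $w1$, and the empty word is called the root.

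A \textbf{tree} $T$ is a finite, possibly empty, set of words that contains all prefixes of its members. A subtree of $T$ is a subset that is itself a tree. The set $\cl(T)$ of leaves consists of the members with no child in $T$, and $h(T)=|\cl(T)|$. A tree is determined by its leaves, and the cells of its leaves are disjoint.

The boundary $\partial T$ consists of the words outside $T$ whose proper prefixes all lie in $T$. It has $|T|+1$ elements, and their cells partition $1{:}s$. Both children of a leaf lie in $\partial T$. We denote the set of the remaining boundary words by $\partial_0T$. Finally, each $u\subseteq1{:}s$ defines the tree
$$T_u=\{w\mid|u\cap S_w|\ge2\}.$$

We attach one variable $y_w\in[0,1]$ to each $w\in\partial T$. Consider the $4^{h(T)}$ maps $\pi:\partial T\to\partial T$ that fix each word of $\partial_0T$ and send $\{w0,w1\}$ into itself for each leaf $w$. Let $\mathrm{sgn}(\pi)$ be $-1$ raised to the number of leaves with $\pi(w0)=\pi(w1)$. Let $\bsx^\pi(\bsy)\in[0,1]^s$ have $j$-th coordinate $y_{\pi(w)}$ when $j\in S_w$ and $w\in\partial T$. With one uniform shift $\bsz\in[0,1]^s$ shared by all trees, define
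$$F_T(\bsy)=2^{-h(T)}\sum_\pi\mathrm{sgn}(\pi)\,f\big(\bsx^\pi(\bsy)\oplus\bsz\big).$$
One value of $F_T$ costs $4^{h(T)}$ values of $f$.

We will see that a tree with $h$ leaves only responds to interactions of at least $2h$ variables. The idea of indexing interactions of order $2h$ by $h$ choices comes from Alon's decomposition of complete hypergraphs \cite{alon}. The exchange of $y_{w0}$ and $y_{w1}$ is an antithetic swap like the one in \cite{gs}.

For $\bsk\in\natu_0^s$ let $k_w=\bigoplus_{j\in S_w}k_j$, so that $k_w=k_{w0}\oplus k_{w1}$. As a function of $\bsz$, the value $F_T(\bsy)$ has the Walsh expansion
\begin{equation}\label{eqn:FT}
F_T(\bsy)=\sum_{\bsk}\hat f(\bsk)\,\Phi_{T,\bsk}(\bsy)\,\wal_{\bsk}(\bsz),
\end{equation}
where
\begin{align}
\Phi_{T,\bsk}(\bsy)&=2^{-h(T)}\sum_\pi\mathrm{sgn}(\pi)\,\wal_{\bsk}(\bsx^\pi(\bsy))\label{eqn:Phi1}\\
&=\prod_{w\in\partial_0T}\wal_{k_w}(y_w)\prod_{w\in\cl(T)}\Big(-\frac12\prod_{i=0}^1\big(\wal_{k_{wi}}(y_{w0})-\wal_{k_{wi}}(y_{w1})\big)\Big).\label{eqn:Phi2}
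\end{align}

\begin{lemma}\label{lem:expansion}
Let $\bsk\in\natu_0^s$ and $u=\supp(\bsk)$.
\begin{enumerate}[(a)]
\item $\Phi_{T,\bsk}=0$ unless $T\subseteq T_u$.
\item $\hat\Phi_{T,\bsk}(\bsl)=0$ unless $R(\bsl)\le R(\bsk)$, and $\sum_T\sum_{\bsl}|\hat\Phi_{T,\bsk}(\bsl)|\le3^{|u|}$.
\item $\sum_T\mu(\Phi_{T,\bsk})=\bsone\{\bsk=\bszero\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eqn:Phi2}, $\Phi_{T,\bsk}$ vanishes unless $u$ meets both $S_{w0}$ and $S_{w1}$ for every leaf $w$. This proves (a). At most $|u|$ words have this property, so at most $\binom{|u|}h$ trees with $h$ leaves contribute. By \eqref{eqn:Phi1}, the absolute values of the coefficients of such a tree sum to at most $2^h$. Each term in \eqref{eqn:Phi1} is a Walsh function whose index $\bsl$ arises by adding up the $k_j$ in disjoint groups, so $R(\bsl)\le R(\bsk)$. This proves (b).

Integrating \eqref{eqn:Phi2} shows that $\mu(\Phi_{T,\bsk})=(-1)^{h(T)}$ if
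\begin{equation}\label{eqn:cond}
k_w=0\ \text{ for all }w\in\partial_0T\qquad\text{and}\qquad k_{w0}=k_{w1}\ne0\ \text{ for all }w\in\cl(T),
\end{equation}
and that $\mu(\Phi_{T,\bsk})=0$ otherwise. Working upward from the leaves, \eqref{eqn:cond} forces $k_w=0$ on all of $T$ and at the root. So if $k_w\ne0$ at the root, both sides of (c) vanish.

Suppose now that $k_w=0$ at the root. Call $w$ terminal if $k_{w0}\ne0$ and $k_{w'}=0$ for every prefix $w'$ of $w$, including $w$ itself. We have just seen that \eqref{eqn:cond} makes every leaf terminal. Conversely, suppose that all leaves are terminal. Then $k_w=0$ on $T$. A word of $\partial_0T$ is either the root or has both its parent and its sibling in $T$, so \eqref{eqn:cond} holds.

No terminal word is a prefix of another, so every set of terminal words is the leaf set of exactly one tree. The sum in (c) is thus $\sum_B(-1)^{|B|}$ over all subsets $B$ of the finite set of terminal words. It equals $1$ if there is no terminal word and $0$ otherwise. There is no terminal word exactly when $k_w=0$ for all $w$. Because the labels are distinct, this means $\bsk=\bszero$.
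\end{proof}

\subsection{Size and detection of the terms}

We measure the size of a tree by
$$W(T)=\sum_{\substack{\bsk\ne\bszero\\T\subseteq T_{\supp(\bsk)}}}\hat f(\bsk)^2\qquad\text{and}\qquad\oW(T)=\sum_{\substack{\bsk\ne\bszero\\T\subseteq T_{\supp(\bsk)}}}\hat f(\bsk)^2R(\bsk)^{2\tau}.$$
Both are nonincreasing in $T$, and $W\le\oW\le1$ by \eqref{eqn:normal}. The next lemma is the source of the improved exponent. There are $2^{l}$ cells of depth $l$, but two given variables both fall into a given one with probability only $4^{-l}$.

\begin{lemma}\label{lem:sum}
Let $\Sigma=\sum_T2^{\kappa|T|+h(T)/\eta}\,\oW(T)^\beta$. The expectation of $\Sigma$ over the labels is bounded uniformly in $s$ and $f$.
\end{lemma}
\begin{proof}
Put $a_j=(c_1\gamma_j)^q$ and $A'=c_1^qA$. A set $u$ with $T\subseteq T_u$ contains a pair of variables from each leaf cell. Since $q/2\le1$, equation \eqref{eqn:energy} gives
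$$\oW(T)^{q/2}\le\sum_{u:\,T\subseteq T_u}\prod_{j\in u}a_j\le e^{A'}\prod_{w\in\cl(T)}\ \sum_{j,j'\in S_w,\ j<j'}a_ja_{j'}.$$
Choose one pair for each leaf. If the chosen indices are all distinct, the pairs lie in their cells with probability $\prod_w4^{-|w|}$. Otherwise this probability is zero, because the leaf cells are disjoint. Hence
$$\e\,\oW(T)^{q/2}\le e^{A'}\prod_{w\in\cl(T)}A'^2\,4^{-|w|}.$$
Now $\beta=(\kappa+1/2)\,q/2$ with $\kappa+1/2<1$, and $|T|\le\sum_{w\in\cl(T)}(|w|+1)$. Jensen's inequality therefore gives, for a constant $C$,
$$\e\,\Sigma\le e^{A'}\sum_T\prod_{w\in\cl(T)}C\,2^{-(1+\kappa)|w|}\le e^{A'}\exp\Big(C\sum_{l\ge0}2^l\,2^{-(1+\kappa)l}\Big)<\infty.\qedhere$$
\end{proof}

We estimate $W(T)$ with the superset importance statistic of Liu and Owen \cite{lo}, applied to random groups of variables. Let $T$ be nonempty and $h=h(T)$. Split each leaf cell in two by a fresh fair coin for every variable. This gives disjoint sets $P_1,\dots,P_{2h}$. Draw independent uniform points $\bsx,\bsx'\in[0,1]^s$. For $v\subseteq1{:}2h$, let $\bsx^v$ agree with $\bsx'$ on $\bigcup_{i\in v}P_i$ and with $\bsx$ elsewhere. Put
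$$X_T=2^{-h}\sum_{v\subseteq1{:}2h}(-1)^{|v|}f(\bsx^v).$$

\begin{lemma}\label{lem:test}
Given the labels, $2^{-h}W(T)\le\e X_T^2\le W(T)$. If $W(T)>0$, then also
$$\e X_T^4\le16^h\,W(T)^2\,\big(\oW(T)/W(T)\big)^{1/(2\tau)}.$$
\end{lemma}
\begin{proof}
Condition on the sets $P_i$, and let $g$ be the sum of the components $f_u$ for which $u$ meets every $P_i$. All other components cancel in $X_T$. The remaining terms $f_u(\bsx^v)$ are pairwise orthogonal. Indeed, for any two of them, some $x_j$ or $x'_j$ enters exactly one, and that term has mean zero in this variable. So the conditional mean of $X_T^2$ is $\Vert g\Vert_{L^2}^2$. A set $u$ meets every $P_i$ with probability at least $2^{-h}$ if $T\subseteq T_u$, and never otherwise. This proves the first claim.

By the triangle inequality, the conditional mean of $X_T^4$ is at most $16^h\Vert g\Vert_{L^4}^4$. Lemma~\ref{lem:four} and H\"older's inequality give $\Vert g\Vert_{L^4}^2\le W(T)^{1-1/(4\tau)}\,\oW(T)^{1/(4\tau)}$.
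\end{proof}

\subsection{The algorithm and its error}

Let $m\in\natu$, $n=2^m$ and $d=\lfloor2m/\kappa\rfloor+1$, and define thresholds $\theta_t=(2^t/n)^{1/\beta}$. Call a tree \textbf{admissible} if $\kappa|T|+h(T)/\eta\le2m$. An admissible tree has $2^{h(T)}\le n^{2\eta}$ and $|\partial T|\le d$. Numbering its boundary words in any fixed way, we regard $F_T$ as a function on $[0,1]^d$.

The \textbf{test} of $T$ at stage $t$ averages $\lceil2^tn^{13\eta}\rceil$ independent copies of $X_T^2$. The tree passes if this average is at least $2^{-h(T)-1}\theta_t$. Early stages thus apply expensive tests with high thresholds, and late stages apply cheap tests with low thresholds. One run of the algorithm has three steps.

\begin{enumerate}
\item Draw the labels, and let the family $\ce$ consist of the empty tree.
\item For $t=m,m-1,\dots,0$, carry out stage $t$ as follows. Take any admissible tree outside $\ce$ that arises by adding one word to a member of $\ce$ and has not been tested in this stage. Test it, and add it to $\ce$ if it passes. When no such tree is left, call the current family $\ce_t$.
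\item Let $\ce_{m+1}$ be the family with no members. Draw the shift $\bsz$. For $t=0,\dots,m$, average
$$G_t=\sum_{T\in\ce_t\setminus\ce_{t+1}}F_T$$
over a completely random net of $2^{t+\lceil2\eta m\rceil}$ points in $[0,1]^d$. Return the sum of these $m+1$ averages.
\end{enumerate}
If the run is about to exceed $n^{1+21\eta}$ function values, it stops and returns $0$.

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
We show that one run has error at most $n^{-b+3\eta}$ with probability $1-o(1)$ as $m\to\infty$, uniformly in $s$ and $f$. We analyze the run without the stopping rule and check that the rule is rarely triggered. We may assume that the tests of all nonempty admissible trees at all stages have been drawn in advance. By Lemma~\ref{lem:sum}, the labels satisfy $\Sigma\le n^\eta$ with probability $1-o(1)$. Fix such labels.

\emph{Step 1: the cost.} By Lemma~\ref{lem:test} and Markov's inequality, an admissible tree passes at stage $t$ with probability at most
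$$\min\big(1,\,2^{h(T)+1}W(T)/\theta_t\big)\le2n^{2\eta}\big(W(T)/\theta_t\big)^\beta=2^{1-t}n^{1+2\eta}\,W(T)^\beta.$$
Summing over the trees and over the stages $t,\dots,m$ gives $\e|\ce_t|\le5\cdot2^{-t}n^{1+3\eta}$. Stage $t$ tests at most $d|\ce_t|$ trees. One value of $X_T$ or $F_T$ costs at most $n^{4\eta}$ values of $f$. The expected cost of the run is therefore at most
$$\sum_{t=0}^m\e|\ce_t|\;n^{4\eta}\big(d\lceil2^tn^{13\eta}\rceil+2^{t+1}n^{2\eta}\big)=O(m^2n^{1+20\eta}).$$
So the stopping rule is triggered with probability $o(1)$.

\emph{Step 2: the trees that are found.} Call $T$ large if $W(T)\ge\theta_0$, that is, if $W(T)^\beta\ge1/n$. Since $\Sigma\le n^\eta$, there are at most $n^{1+\eta}$ large trees, and all of them are admissible. For a large tree, define $t(T)\in\{0,\dots,m\}$ by
$$\theta_{t(T)}\le W(T)<\theta_{t(T)+1}.$$
This is possible because $W(T)\le1=\theta_m$. Call a large tree \emph{hidden} if $W(T)<2^{-2\tau t(T)}\,\oW(T)$.

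The average of $M$ independent copies of a variable $Y\ge0$ falls below $\e Y/2$ with probability at most $\exp(-M(\e Y)^2/(8\e Y^2))$; see \cite{maurer}. If $T$ is nonempty, large and not hidden, Lemma~\ref{lem:test} gives
$$\e X_T^4/(\e X_T^2)^2\le64^{h(T)}2^{t(T)}\le n^{12\eta}2^{t(T)}.$$
Such a tree thus fails its test at stage $t(T)$ with probability at most $\exp(-n^\eta/8)$. With probability $1-o(1)$ none of these tests fails, and we fix such an outcome of the tests. We claim that, for $0\le t\le m+1$,
\begin{equation}\label{eqn:found}
T\text{ has no hidden subtree and }W(T)\ge\theta_t\quad\Longrightarrow\quad T\in\ce_t.
\end{equation}
For $t=m+1$ the hypothesis cannot hold. For $t\le m$ we use induction on $|T|$. The empty tree belongs to $\ce_t$. Otherwise remove a leaf from $T$ to get $T'$. Then $W(T')\ge W(T)\ge\theta_{t(T)}$, so $T'\in\ce_{t(T)}$ by induction. Hence $T$ was either added before stage $t(T)$, or it is tested in that stage and passes. In both cases $T\in\ce_{t(T)}\subseteq\ce_t$.

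\emph{Step 3: reduction to Walsh coefficients.} For $-1\le t\le m$, let $U_t$ be the family of nonempty $u$ such that $T_u$ has a subtree outside $\ce_{t+1}$, and put
$$E_t=\sum_{u\in U_t}9^{|u|}\sum_{\supp(\bsk)=u,\ R(\bsk)>2^t}\hat f(\bsk)^2.$$
The shift $\bsz$ and the nets are independent of everything fixed so far. By \eqref{eqn:FT} and Lemma~\ref{lem:expansion}(c),
$$\sum_{t=0}^m\mu(G_t)-\mu(f)=-\sum_{\bsk\ne\bszero}\hat f(\bsk)\,\wal_{\bsk}(\bsz)\sum_{T\notin\ce_0}\mu(\Phi_{T,\bsk}).$$
By Parseval's identity in $\bsz$ and Lemma~\ref{lem:expansion}(a,b), this has mean square at most $E_{-1}$. In the same way, for $0\le t\le m$,
$$\e\sum_{R(\bsl)>2^t}\hat G_t(\bsl)^2=\sum_{\bsk}\hat f(\bsk)^2\sum_{R(\bsl)>2^t}\Big(\sum_{T\in\ce_t\setminus\ce_{t+1}}\hat\Phi_{T,\bsk}(\bsl)\Big)^2\le E_t.$$
The number of $\bsl\in\natu_0^d$ with $R(\bsl)\le2^t$ is at most $2^t\sum_{\bsl}R(\bsl)^{-1}\le2^t(1+\eta_0)^d\le2^{t+1}n^\eta$. Apply Lemma~\ref{lem:net} to $G_t$, conditionally on $\bsz$, with $K$ the set of these $\bsl\ne\bszero$. Outside an event of probability at most $2n^{-\eta}$, the $t$-th average has mean squared error at most $E_t$. Let $\cb$ be the union of these $m+1$ events, so that $\Pr(\cb)=o(1)$. The output $Q(f)$ of the run satisfies
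\begin{equation}\label{eqn:total}
\e\big[|Q(f)-\mu(f)|^2\,\bsone\{\cb^c\}\big]^{1/2}\le\sum_{t=-1}^mE_t^{1/2}.
\end{equation}

\emph{Step 4: a bound on $E_t$.} Put $B=2^{2b/\eta}$. By \eqref{eqn:energy}, the sets with $|u|>\eta m$ contribute at most
$$B^{-\eta m}\sum_u\prod_{j\in u}9Bc_1^2\gamma_j^2\le n^{-2b}\exp(9Bc_1^2A^{2\rho})$$
to $E_t$. All other sets have $9^{|u|}\le n^{4\eta}$. By \eqref{eqn:found}, for each $u\in U_t$ the tree $T_u$ has a subtree $T$ that is hidden or satisfies $W(T)<\theta_{t+1}$. Charging $u$ to this subtree gives
$$E_t\le O(n^{-2b})+n^{4\eta}\sum_{T\text{ hidden}}W(T)+n^{4\eta}\sum_T\min\big(\theta_{t+1},\,2^{-2\tau t}\,\oW(T)\big).$$
Our parameters satisfy $(1-\beta)/\beta=2\tau\beta=2b$. Hence, for every $t$,
$$\min\big(\theta_{t+1},\,2^{-2\tau t}\,\oW(T)\big)\le\theta_{t+1}^{1-\beta}\big(2^{-2\tau t}\,\oW(T)\big)^\beta=(2/n)^{2b}\,\oW(T)^\beta.$$
For a hidden tree, $W(T)$ is at most this minimum taken at $t=t(T)$. Both sums over $T$ are therefore at most $(2/n)^{2b}\Sigma$, and $E_t=O(n^{-2b+5\eta})$. By \eqref{eqn:total} and Chebyshev's inequality, the error is at most $n^{-b+3\eta}$ with probability $1-o(1)$.

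\emph{Step 5: conclusion.} There is thus an $m_0$, independent of $s$ and $f$, such that a run with $m\ge m_0$ fails with probability at most $1/8$. The upper restrictions on $b$ are strict, so all of the above applies with some $b'>b$ in place of $b$. Choose $\eta$ so small that $(b'-3\eta)/(1+21\eta)\ge b$. Take the median of $2r-1$ independent runs, with the largest $m$ such that $(2r-1)n^{1+21\eta}\le N$. By \eqref{eqn:median}, its error is $O((r/N)^b)$ with probability at least $1-2^{-r}$. If the budget does not allow $m\ge m_0$, then $N/r$ is bounded and Theorem~\ref{thm:median} gives the claim.
\end{proof}

\subsection{A lower bound for adaptive algorithms}

\begin{theorem}\label{thm:adlower}
For every $\sigma>0$, $\rho>1/2$ and $A>0$ there is $c>0$ such that $\ead(N,r)\ge c\,N^{-(2\rho-1/2)}(\ln N)^{-1/2}$ for all $r\in\natu$ and $N\ge2$.
\end{theorem}
\begin{proof}
Let $s=3N$, $M=\sqrt{2\ln(20s^2)}$ and $\varepsilon=(A/s)^{2\rho}/(2c_0M)$. Let $G$ be an $s\times s$ matrix with independent standard normal entries, and put
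$$f(\bsx)=\varepsilon\sum_{j,l=1}^sG_{jl}\cos2\pi(x_j-x_l),\qquad\text{so that}\qquad\mu(f)=\varepsilon\operatorname{tr}G.$$
With probability at least $0.9$, all entries satisfy $|G_{jl}|\le M$. In that case \eqref{eqn:class} holds with $\gamma_j=(A/s)^\rho$.

Fix the seed of an algorithm with $N$ nodes. Each function value is the Frobenius inner product of $G$ with a matrix of rank at most $2$. Given all the values, $G$ is Gaussian, and its covariance is the projection onto the orthogonal complement of the span of these matrices. This holds for adaptively chosen matrices as well \cite[Chapter 6]{tww}.

Every matrix in the span has rank at most $2N$, and so has a kernel of dimension at least $N$. Its squared Frobenius distance from the identity matrix is therefore at least $N$. Thus $\operatorname{tr}G$ has conditional variance at least $N$, and the error exceeds $\varepsilon\sqrt N/4$ with probability at least $0.8$. Averaging over the seed, we find an $f\in\cf_s$ for which this happens with probability at least $0.7$.
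\end{proof}

If $\sigma\ge2\rho(4\rho-1)$, then every $b\in[\rho,2\rho-1/2)$ satisfies $b(2b+1)<\sigma$. Theorems~\ref{thm:adaptive} and~\ref{thm:adlower} therefore prove Theorem~\ref{thm:main}(ii).

The exponents are the same when the weights are known and only their order is not. By the optimal exponent we mean the supremum of all $b$ for which the minimal error is $O(N^{-b})$, uniformly in $s$, at a fixed $r\ge2$.

\begin{corollary}\label{cor:order}
Let $1/2<p\le\sigma+1/2$. Consider the integrands with $\Vert f\Vert_u\le\prod_{j\in u}\psi(j)^{-p}$ for all nonempty $u$, where $\psi$ is an unknown permutation of $1{:}s$. The optimal exponent of nonadaptive algorithms on this class is $p$. If $\sigma\ge2p(4p-1)$, the optimal exponent of adaptive algorithms is $2p-1/2$.
\end{corollary}
\begin{proof}
If $\sum_j\gamma_j^{1/p}\le1$, the $j$-th largest weight is at most $j^{-p}$. So the class contains $\cf_s(p,1)$, and Theorems~\ref{thm:lower} and~\ref{thm:adlower} apply. For every $\rho\in(1/2,p)$, the class is contained in $\cf_s(\rho,\sum_{j\ge1}j^{-p/\rho})$. Apply Theorems~\ref{thm:median} and~\ref{thm:adaptive} and let $\rho\to p$.
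\end{proof}

\section{Discussion}\label{sec:disc}

A completely random net hashes the Walsh coefficients into $n$ buckets with random signs and reads off the bucket that contains $\bsk=\bszero$. The median estimator is therefore a CountSketch of the Walsh spectrum. Theorem~\ref{thm:lower} shows that every nonadaptive method for our class has to solve a sketching problem of the same size. To converge faster uniformly in the dimension, a method must either use information on which variables are important or choose its nodes adaptively.

Two questions about adaptive methods remain. First, we have determined the optimal exponent only for $\sigma\ge2\rho(4\rho-1)$. The restriction comes from narrow peaks, which small samples overlook, and we do not know whether it can be relaxed. Second, our adaptive lower bound does not grow with $r$. It is thus open whether taking a median is also the best way to gain confidence in the adaptive case.

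The adaptive algorithm was designed to establish an exponent. It needs the parameters of the class, its constants are large, and we have not tested it numerically. A version that shares the median's freedom from tuning parameters would be of practical interest.

\appendix

\section{Proof of Lemma~\ref{lem:R}}\label{app:R}

Choose $\sigma'\in(\tau,\sigma)$. Put $R(0)=1$ and $R(k)=B\,2^{\nu(k)/\sigma'}$ for $k\ge1$. By \eqref{eqn:count}, the series $\sum_{k\ge1}2^{-\nu(k)/\sigma'}$ converges. So $\sum_{k\ge1}R(k)^{-1}\le\eta_0$ for a sufficiently large $B\ge1$.

Let $\nu_i(k)$ be the sum of the $i$ largest positions of nonzero bits of $k$. Every nonzero bit of $k\oplus k'$ is a nonzero bit of $k$ or of $k'$, so $\nu_i(k\oplus k')\le\nu_i(k)+\nu_i(k')$. The same then holds for $\nu=(1-\lambda)\nu_\alpha+\lambda\nu_{\alpha+1}$, and this gives $R(k\oplus k')\le R(k)R(k')$.

Finally, let $\theta'=\tau/\sigma'$ and choose $\theta\in(\theta',1)$. We group the indices by $L<\nu(\bsk)\le L+1$ for $L\in\natu_0$ and apply \eqref{eqn:tail}:
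$$\sum_{\supp(\bsk)=u}\hat f(\bsk)^2R(\bsk)^{2\tau}\le B^{2\tau|u|}\,C^{|u|}\,\Vert f\Vert_u^2\sum_{L=0}^\infty4^{\theta'(L+1)-\theta L}.$$
The series converges and $|u|\ge1$, so \eqref{eqn:energy} follows for a suitable $c_1$.

\section{Proof of Lemma~\ref{lem:four}}\label{app:four}

By Fatou's lemma it suffices to treat Walsh polynomials. Let $s=1$, write $g=a+g_0$ with $a=\hat g(0)$, and put $\zeta=\Vert g_0\Vert_{L^4}$. The Hausdorff--Young and H\"older inequalities give
$$\zeta^2\le\Big(\sum_{k\ge1}|\hat g(k)|^{4/3}\Big)^{3/2}\le\eta_0^{1/2}\sum_{k\ge1}\hat g(k)^2R(k)^{1/2}.$$
Since $g_0$ has mean zero and $4|a|\zeta^3\le2a^2\zeta^2+2\zeta^4$,
$$\Vert g\Vert_{L^4}^4\le a^4+6a^2\zeta^2+4|a|\zeta^3+\zeta^4\le(a^2+4\zeta^2)^2.$$
The claim for $s=1$ follows from $4\eta_0^{1/2}\le1$.

For $s>1$, write $g(\bsx)=\sum_kg_k(x_1,\dots,x_{s-1})\,\wal_k(x_s)$. Applying the one-dimensional case in $x_s$ and then the triangle inequality in $L^2$, we get
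$$\Vert g\Vert_{L^4}^2\le\Big\Vert\sum_kR(k)^{1/2}g_k^2\Big\Vert_{L^2}\le\sum_kR(k)^{1/2}\Vert g_k\Vert_{L^4}^2.$$
Induction on $s$ completes the proof.

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}

Write $V\bsc=S+Y$, where $S$ and $Y$ are the images under $V$ of the two sums in \eqref{eqn:c}. They are independent, and they are bounded because $2a<1$. Separating the terms of $Y$ with $t=0$ and splitting every later block in half gives
\begin{equation}\label{eqn:selfsimilar}
Y=S'+a\,(Y'+Y''),
\end{equation}
where $S'$, $Y'$ and $Y''$ are independent, $S'$ has the law of $S$, and $Y'$ and $Y''$ have the law of $Y$.

Fix $\delta>0$, and let $\Gamma$ be an independent standard normal vector in $\real^D$. For a bounded random vector $X$, let $H(X)$ be the differential entropy of $X+\delta\Gamma$, which is finite. Adding an independent vector never decreases entropy. So for independent $X$ and $X'$,
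$$H(X+X')\ge H(X)\qquad\text{and}\qquad H(aX)\ge H(X)+D\ln a.$$
The second inequality holds because $aX+\delta\Gamma=a(X+(\delta/a)\Gamma)$, and $(\delta/a)\Gamma$ has the law of $\delta\Gamma$ plus an independent normal vector. Using \eqref{eqn:selfsimilar} first for $Y$ and then for $Y''$, we obtain
$$H(Y)\ge H\big(a(Y'+Y'')\big)\ge H(Y'+Y'')+D\ln a\ge H(Y+S)+D\ln a.$$
It follows that
$$I(J_1,\dots,J_K;\,V\bsc+\delta\Gamma)=H(S+Y)-H(Y)\le D\ln(1/a).$$
The indices $J_1,\dots,J_K$ are independent and enter $\bsc$ symmetrically. The left side is therefore at least $K\,I(J_1;V\bsc+\delta\Gamma)$. Relative entropy is jointly lower semicontinuous under weak convergence \cite[Lemma 1.4.3]{de}, so the claim follows on letting $\delta\to0$.

\end{document}
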